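# Delays and False Alarms: Disclosure Design in Chasing Contests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chasing contest of Chen and Liu (2025), a present-biased *leader* needs one breakthrough, a time-consistent *chaser* needs two, and the principal either announces the chaser's first breakthrough at once or hides it. This paper allows every dynamic disclosure policy. The leader is Bayesian and follows Chen and Liu's starting rule, which is that of a naive procrastinator. We assume that his bias is strong ($\delta<1/2$) or that effort is not too costly ($\varphi\le2\sqrt3-3$). We find the exact Pareto frontier between the chaser's stopping time and the date by which the leader is sure to have started. For low effort costs, a policy with false alarms minimizes his expected starting time among all policies. For high costs, one policy achieves over 99.99% of the largest possible gain over public disclosure in both the stopping time and the expected starting time. For intermediate costs we only bound the best expected starting time. Finally, for $\delta<3/4$ and a late deadline, the leader starts earlier on average under public than under hidden disclosure if and only if $\delta\le5/8$.

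## 1 Introduction

News that a newcomer has caught up can wake a procrastinating incumbent. The same news makes catching up less attractive, because the newcomer then faces an active rival. A sponsor who observes the newcomer's progress must weigh these two effects.

Chen and Liu (2025) model this situation as a *chasing contest* and study two policies: immediate announcement (the *public* contest) and silence (the *hidden* contest). Under each they derive a unique equilibrium of the *$x$-start and $y$-stop* form. They conclude that the chaser never stops earlier in the hidden contest, and they report numerically that a late deadline makes the leader start earlier in the public one.

A sponsor has more options. A supervisor can give a new assistant some time before telling a senior student about her progress. He can also issue warnings that are only sometimes warranted. This paper asks how much the principal can achieve when every such policy is available.

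### 1.1 Main Findings

We keep Chen and Liu's starting rule for the leader and derive his beliefs from Bayes' rule. All results assume $\delta<1/2$ or $\varphi\le2\sqrt3-3\approx0.464$, where a lower $\delta$ means a stronger present bias and $\varphi$ measures the cost of effort. Our bounds hold in every equilibrium of every policy, including random and private ones. A policy *attains* an outcome if one of its equilibria produces it.

Proposition 1 shows that the public and hidden equilibria are unique without restricting the chaser to stopping strategies. Proposition 2 extends the comparison of stopping times from two policies to all of them. Public disclosure gives the earliest stop, and the latest stop has a closed form. The proposition also gives the whole Pareto frontier between this time and the leader's guaranteed starting time. The hidden contest is one end of the frontier, and truthful delayed announcements attain the rest.

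Propositions 3 and 4 concern the leader's expected starting time. If $\varphi\le\delta-\delta^2/2$, it is minimized by announcing breakthroughs promptly and adding false alarms at an explicit rate. If effort is so costly that the chaser gives up before the leader could start, a combination of delays and false alarms is nearly optimal for both contestants at once. It loses a fraction below $2\times10^{-5}$ of each possible gain.

Proposition 5 shows that, outside two degenerate cases, a single policy beats both original policies on the expected starting time without shortening the chase. Proposition 6 turns the numerical finding on late deadlines into a theorem and locates its boundary at $\delta=5/8$.

### 1.2 Related Literature

The model, the starting rule and the thresholds of the public contest are due to Chen and Liu (2025). The leader's preferences follow Harris and Laibson (2013), and naivety is meant in the sense of O'Donoghue and Rabin (1999). Halac et al. (2017), Bimpikis et al. (2019), Ely et al. (2023) and Khorasani et al. (2024) study feedback in dynamic contests among time-consistent agents.

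Both of our instruments come from information design. Pooling states until the receiver is indifferent is the idea of Kamenica and Gentzkow (2011). Its dynamic version, the greedy policy, is optimal in the two-state problems of Ely (2017) and Renault et al. (2017), and Arieli et al. (2024) study it with irreversible adoption. Our false-alarm policy is a greedy policy. Delayed reports appear in Ely (2017) and Ball (2023). Attaching multipliers to the obedience constraints of a stopping problem, as our lower bounds do, is developed generally by Koh et al. (2024).

In those papers the state is exogenous. Here the chaser produces it and responds to the policy, as in the static model of Boleslavsky and Kim (2018). The leader's threshold belief also moves with the deadline and with her effort.

Section 2 presents the model and Section 3 the two benchmarks. Sections 4 and 5 study delays and false alarms. Section 6 compares policies, Section 7 discusses limitations, and Section 8 concludes. Appendix A contains the proofs.

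## 2 The Model

The leader (he) needs one breakthrough and the chaser (she) needs two. The first to finish before the deadline $T$ wins $v$, and the contest then ends publicly. Effort is unobserved, costs $c$ per unit of time, and yields breakthroughs at a Poisson rate that we normalize to one. The leader discounts the entire future by $\beta<1$. Set
$$\delta=\frac{\beta v-c}{\beta v-\beta c},\qquad \varphi=\frac{c}{v-c},\qquad z=z(t)=e^{-(T-t)}.$$
We write $\wedge$ for minimum and $\vee$ for maximum. The following assumptions hold throughout.

**Assumption 1.** $\delta,\varphi\in(0,1)$ and $\delta<1-e^{-T}$.

**Assumption 2.** $\delta<1/2$ or $\varphi\le2\sqrt3-3$.

Assumption 1 is Chen and Liu's, without the boundary case $\varphi=1$. Assumption 2 is additional. It holds whenever their trigger time $x_1^F$, our $x_1$ below, is positive.

We measure payoffs in units of $v-c$. A contestant who needs one breakthrough wins with probability equal to the expected time spent working. That contestant's undiscounted payoff is therefore the winning probability. In particular, the chaser always works after her first breakthrough.

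**The starting rule.** By Lemma 1 of Chen and Liu, the leader works when his continuation payoff is at most $\delta$. They obtain their starting times by evaluating this test at the payoff from working until the end, and we do the same. Thus *the leader starts as soon as his probability of winning by working until the end is at most $\delta$, and he then never stops.* Section 7 explains why this rule describes a naive leader.

That probability is $f(t)=(1-z^2)/2$ if the chaser already has a breakthrough, and $1-z$ if she is absent. Under any belief it lies between the two. His starting time $\tau$ therefore always lies in $[x_1,\hat x]$, where
$$x_1=\min\{t\ge0:f(t)\le\delta\}<\hat x=T+\ln(1-\delta).$$

**Policies.** Let $\theta\in[0,T]\cup\{\infty\}$ be the time of the chaser's first breakthrough. A *policy* sends public or private messages over time. They may depend on a random seed $\omega$ and on whether and when that breakthrough has occurred. The principal commits to the policy.

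Before her first breakthrough, the chaser may choose any effort $b_t(\omega)\in[0,1]$ adapted to her information. She may pause and randomize, and we include her randomization in $\omega$. Both $\theta$ and $\tau=\tau(\omega,\theta)$ are planned times, computed as if the contest had not yet ended.

Define
$$h(t,\theta)=\int_t^Te^{-(u-t)}e^{-(u-\theta)^+}du-\delta e^{-(t-\theta)^+}.$$
The integral is the probability that a leader who starts at $t$ wins. The factor $e^{-(t-\theta)^+}$ is the probability that the chaser has not finished by $t$. Let $\mathcal M_t$ be the information in the leader's messages. By Bayes' rule, his test at $t$ is $E[h(t,\theta)\mid\mathcal M_t]\le0$.

If the chaser makes her first breakthrough at $t$ and the leader starts at $x$, she wins with probability
$$B(t,x)=1-e^{-(T-t)}\cosh\big(T-(t\vee x)\big).$$
Indeed, for $x\ge t$ this equals $1-e^{t-x}+e^{t-x}f(x)$. The function $B$ is strictly decreasing in $t$, constant in $x$ for $x\le t$, and strictly increasing in $x$ for $x\ge t$. Her expected first-stage cost is $\varphi$ times the probability of a breakthrough before the contest ends. Her payoff is thus $E\gamma_\theta$, where
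$$\gamma_t=e^{-(t-\tau(\omega,t))^+}\big[B(t,\tau(\omega,t))-\varphi\big],\qquad\gamma_\infty=0 .$$

**Definition 1.** *An* equilibrium *consists of an effort plan $b$ and an $\mathcal M$-stopping time $\tau$ such that:*

*(i) $b$ maximizes $E\gamma_\theta$ given $\tau(\cdot,\cdot)$;*

*(ii) $E[h(\tau,\theta)\mid\mathcal M_\tau]\le0$;*

*(iii) for each $t$, $E[h(t,\theta)\mid\mathcal M_t]>0$ on $\{\tau>t\}$.*

*After unexpected messages, the leader applies his rule to some belief compatible with them.*

We evaluate equilibria by three criteria. The chaser's *stopping time* $y$ is the earliest date after which she almost surely exerts no first-stage effort. The leader's *expected starting time* is $E\tau$. These are Chen and Liu's two criteria. His *guaranteed starting time* is $x^{\max}=\operatorname{ess\,sup}\tau$. The principal prefers late stops and early starts. The *$y$-stop strategy* is $b_t=\mathbf 1\{t\le y\}$.

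## 3 Public and Hidden Chasing Contests

Let $Y(x)=\min\{t\ge0:B(t,x)\le\varphi\}$. This function is continuous and nondecreasing. Put
$$y^F=Y(x_1),\qquad \hat y=Y(\hat x).$$

Suppose the chaser uses the $y$-stop strategy and has no breakthrough at $t$. Let $g_y(t)$ be the winning probability of a leader who starts at $t$. It equals $1-z$ for $t\ge y$. For $t<y$ it solves $g_y'=-(1-g_y)+(g_y-f)$, so
$$g_y(t)=\tfrac34+e^{-2(y-t)}\big(\tfrac14-z(y)\big)-\tfrac12(y-t)z^2. \tag{1}$$
Let $x_0(y)=\min\{t\ge0:g_y(t)\le\delta\}$ and $x_0^F=x_0(y^F)$. Suppressing $y$, define
$$\alpha=\delta-f,\qquad\eta=g_y-\delta,\qquad r=\alpha/\eta\quad\text{on }[x_1,x_0).$$
The ratio $r(t)$ is the largest odds against a breakthrough at which the leader is still willing to start.

Without messages, his test statistic is
$$H_y(t)=Eh(t,\theta)=e^{-(t\wedge y)}\eta(t)-(t\wedge y)e^{-t}\alpha(t). \tag{2}$$
He then starts at $BR(y)=\min\{t\ge0:H_y(t)\le0\}$.

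**Proposition 1.** *Up to null sets, each benchmark has exactly one equilibrium.*

*(i) In the public contest, the chaser uses the $y^F$-stop strategy and $\tau=(\theta\vee x_1)\wedge x_0^F$.*

*(ii) In the hidden contest, she uses the $y^N$-stop strategy and $\tau=x^N$, where $(x^N,y^N)$ is the unique solution of $x=BR(y)$ and $y=Y(x)$.*

We write $\bar x^F$ for $E\tau$ in the public contest, whose equilibrium is the one Chen and Liu found. Our hidden thresholds differ from theirs. Their equation (4) uses the belief $1-e^{-(t\wedge y)}$, which does not condition on the contest still running. After conditioning, the odds of a breakthrough are $(t\wedge y)e^{-(t-y)^+}$, as in (2).

## 4 Delayed Chasing Contest

The *$\pi$-delay policy* publicly announces a breakthrough made at $t$ at time
$$\xi_\pi(t)=\min\{u\in[t\vee x_1,T]:B(t,u)\ge\pi\},$$
and never if this set is empty. The secret is kept just long enough to give the chaser a winning probability of $\pi$, provided the leader waits for the news. Write $\xi=\xi_\varphi$. Then $\xi(t)=t\vee x_1$ for $t<y^F$, and
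$$\xi(t)=T-\operatorname{arcosh}\big((1-\varphi)e^{T-t}\big)\in(t\vee x_1,\hat x]\qquad\text{for }y^F<t\le\hat y. \tag{3}$$

**Proposition 2.**

*(i) In every equilibrium of every policy,*
$$y^F\le y\le Y(x^{\max})\le\hat y\qquad\text{and}\qquad x^{\max}\ge x^N .$$

*(ii) For each $y\in(y^N,\hat y]$, some $\pi$-delay policy has an equilibrium with the $y$-stop strategy and $x^{\max}=\xi(y)$. The Pareto frontier of $(x^{\max},y)$ over all policies consists of these points and $(x^N,y^N)$. In particular, the latest attainable stopping time is $\hat y$.*

*(iii) We have $\hat y>y^F$ if and only if $\delta-\delta^2/2<\varphi<B(0,\hat x)$. In that case*
$$\hat y=T-\ln\frac{1-\delta+\delta^2/2}{(1-\delta)(1-\varphi)}>y^N .$$
*The $\varphi$-delay policy attains $\hat y$ in an equilibrium in which, realization by realization, neither $\theta$ nor $\tau$ is later than in the public contest.*

The chaser can thus be made to work as long as she would against a leader who ignored her. The hidden contest falls short because it conceals early breakthroughs, which need no reward, and these make the leader suspicious. Revealing them keeps silence reassuring, which protects the late breakthroughs.

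## 5 False-Alarm Chasing Contest

### 5.1 Low Effort Cost

The *false-alarm policy* takes $y=y^F$ and draws a time $S$ with hazard rate $r$ on $[x_1,y^F\wedge x_0^F)$. It sets $S=x_0^F$ if that clock does not ring. It then sounds a single public alarm at $(\theta\vee x_1)\wedge S$, without stating the cause.

For $y\ge y^F$, let $\nu(t)=(1+r(t))\mathbf 1\{t\le y\}$ and
$$D(t)=\int_t^{x_0(y)}\exp\Big(-\int_t^u\nu\Big)du,\qquad X(y)=x_1+e^{-(x_1\wedge y)}D(x_1).$$

**Proposition 3.**

*(i) Under any policy, an equilibrium with stopping time at most $y$ satisfies $E\tau\ge X(y)$.*

*(ii) The false-alarm policy has an equilibrium with the $y^F$-stop strategy and $E\tau=X(y^F)$.*

*(iii) If $\varphi\le\delta-\delta^2/2$, this equilibrium minimizes $E\tau$ and maximizes $y$ over all policies and equilibria.*

Each true alarm at $t$ supports $r(t)$ false ones. Since $r$ rises without bound, the principal might want to save true alarms for later. The main step of the proof shows that this never pays.

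### 5.2 High Effort Cost

When effort is costlier, delays prolong the chase, and the additional breakthroughs support additional false alarms. We consider $0<\hat y\le x_1$, which is equivalent to $B(x_1,\hat x)\le\varphi<B(0,\hat x)$ and implies $\delta<1/2$.

**Proposition 4.** *Suppose $0<\hat y\le x_1$, and let*
$$\varepsilon=\exp\Big(-\frac{2(1-\delta)^3}{\delta^3\sqrt{1-2\delta}}\Big)<2\times10^{-5}.$$
*Some policy with a single public alarm has an equilibrium, with the $y^*$-stop strategy and starting time $\tau^*$, such that every equilibrium of every policy satisfies*
$$y^*-y^F\ge(1-\varepsilon)(y-y^F)\qquad\text{and}\qquad\bar x^F-E\tau^*\ge(1-\varepsilon)(\bar x^F-E\tau).$$

On the equilibrium path, this policy announces a breakthrough made at $t$ at time $\xi(t)$. It adds as many false alarms as the leader will obey.

## 6 Comparison

### 6.1 Both Contestants

If $\hat y=0$, the chaser never works under any policy. If $x_0^F=0$, the leader starts at once in the public contest. In all other cases both benchmarks are dominated on Chen and Liu's criteria.

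**Proposition 5.** *Suppose $\hat y>0$ and $x_0^F>0$. Some policy has an equilibrium with a $y$-stop strategy such that*
$$y\ge y^N\ge y^F\qquad\text{and}\qquad E\tau<\min\{\bar x^F,x^N\}.$$
*If $y^N>y^F$, one can also have $y>y^N$.*

### 6.2 The Leader

We next rank the two benchmarks when the deadline is late.

**Proposition 6.** *Fix $\delta<3/4$ and $\varphi$ satisfying Assumption 2.*

*(i) For all sufficiently large $T$, $\bar x^F<x^N$ if $\delta\le5/8$, and $\bar x^F>x^N$ if $\delta>5/8$.*

*(ii) If $\delta>1/2$, then as $T\to\infty$,*
$$\bar x^F\to1,\qquad x^N\to\frac{3-4\delta}{4\delta-2},\qquad X(y^F)\to3-4\delta .$$

At $\delta=5/8$ the two benchmarks tie in the limit, and false alarms halve the leader's expected wait.

## 7 Discussions

Chen and Liu state their equilibria for a sophisticated leader and, in their Appendix B.5, for a naive one. The starting rule fits the naive leader, who expects his future selves to work. It does not fit the sophisticated one when $x_1>0$. After a breakthrough is announced at $t<x_1$, the true continuation payoff under the $x$-start strategy is $\delta e^{-(x_1-t)}<\delta$. By their Lemma 1, a self who knew this would work. We therefore make no claim about sophisticated leaders.

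Two other limitations remain. First, the chaser is indifferent over part of her working period under the delay policies, so those constructions select the equilibrium that the principal prefers. Second, we do not determine the smallest expected starting time when $\delta-\delta^2/2<\varphi<B(x_1,\hat x)$. In that range Proposition 3 places its infimum in $[X(\hat y),X(y^F)]$, and Propositions 2 and 5 still apply.

## 8 Conclusion

With a naive Bayesian leader and under Assumptions 1 and 2, a principal can generally improve on both announcing and hiding the chaser's progress. Delays reward the breakthroughs that would otherwise not be attempted. False alarms put to use the leader's excess willingness to start after bad news. The corresponding design problem for a sophisticated leader remains open.

## Appendix A Proofs

We use the following notation and facts.

- $E[Z;A]$ means $E[Z\mathbf 1_A]$.
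- We realize $\theta$ as $\inf\{t:\int_0^tb\ge\mathcal E\}$, where $\mathcal E$ is a unit exponential independent of $\omega$. Thus $\theta\ge\mathcal E$ and $\Pr(\theta>t\mid\omega)=p(t):=\exp(-\int_0^tb)$.
- Let $\tau_0=\tau(\omega,\infty)$. Messages cannot anticipate $\theta$, so $\{\tau<\theta\}=\{\tau_0<\theta\}$, and $\tau=\tau_0$ on this event.
- For $\theta\le t$ we have $h(t,\theta)=-e^{\theta-t}\alpha(t)$. For $t<x_1$ we have $h(t,\theta)>0$ for every $\theta$.
- On $[x_1,x_0)$, set $R(t)=r(t)e^{-(t-y)^+}$ and $K=rD$. From $x_0$ on, set $D=K=0$. Let $J_t(u)=u-e^{t-u}K(u)$.

**Lemma A.1.** *(i) Suppose that, for each $\omega$, $B(t,\tau(\omega,t))$ is nonincreasing and at least $\varphi$ on $[0,y)$, and at most $\varphi$ on $(y,T]$. Then the $y$-stop strategy is optimal. If $B(t,\tau(\omega,t))\equiv B(t,x)$ for a constant $x$, the $Y(x)$-stop strategy is the only optimal one.*

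*(ii) In every equilibrium, $E[\gamma_\theta\mid\theta]\ge0$ and $y^F\le y\le Y(x^{\max})$.*

*Proof.* (i) The function $\gamma^+$ is nonincreasing, except possibly at the single date $y$. Hence $\gamma_\theta\le\gamma_\theta^+\le\gamma_{\mathcal E}^+$ almost surely, with equality under the $y$-stop strategy. In the second case $\gamma$ is positive and strictly decreasing before $Y(x)$, and negative after it. Equality then forces $\theta=\mathcal E$ if $\mathcal E<Y(x)$, and $\theta=\infty$ otherwise.

(ii) Fix a Borel set $I$ of dates. The chaser can follow $b$ outside $I$. Inside $I$ she can replace effort by a costless private clock of intensity $b$, and quit if it rings. This yields $E[\gamma_\theta;\theta\notin I]$. Optimality therefore gives $E[\gamma_\theta;\theta\in I]\ge0$ for every $I$.

Since $\gamma_\theta<0$ almost surely on $\{Y(x^{\max})<\theta\le T\}$, this event is null, and $y\le Y(x^{\max})$. Finally, $\gamma_t>0$ for $t<y^F$ because $\tau\ge x_1$. If $y<y^F$, adding effort on $(y,y^F)$ would be strictly profitable. □

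**Lemma A.2.** *Let $y\in[y^F,T]$.*

*(i) $\eta<0$ on $(x_0,T]$. Moreover, $x_0=\hat x$ if $y\le\hat x$, and $x_1<x_0$ if $x_0>0$.*

*(ii) $R$ is nondecreasing, and $(1/R)'\le-1$ on $(x_1\vee y,x_0)$.*

*(iii) $H_y<0$ on $(BR(y),T]$, and $BR$ is continuous and nonincreasing. If $y>0$ and $x_0>0$, then $BR(y)$ is the unique root in $(x_1,x_0)$ of $(t\wedge y)R(t)=1$. Otherwise $BR(y)=x_0$.*

*Proof.* We have $\alpha'=z^2=1-2\delta+2\alpha$ and
$$\eta'=-(1-g_y)+(\eta+\alpha)\mathbf 1\{t<y\}. \tag{4}$$
Consequently,
$$r'=\frac{1-2\delta+r(1-\delta-\alpha)}{\eta}\quad(t<y),\qquad -\Big(\frac1R\Big)'=e^{t-y}\Big[\frac{z-\eta}{\alpha}+\frac{\eta z^2}{\alpha^2}\Big]\quad(t>y). \tag{5}$$

*Case 1: $\delta<1/2$.* At a zero of $\eta$, (4) bounds both one-sided derivatives by $2\delta-1-f<0$. So $\eta<0$ after $x_0$. Since $1-\delta-\alpha=1-2\delta+f>0$, (5) gives $r'>0$ for $t<y$. Since $\alpha\le z^2/2$, the bracket in (5) is at least $z/\alpha\ge1$.

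*Case 2: $\varphi\le2\sqrt3-3$.* From $f(y)\le B(y,x_1)\le\varphi$ we get $z(y)\ge2-\sqrt3$. By (1), for $t<y$,
$$g_y'=\tfrac12e^{-2(y-t)}\big(1-4z(y)+z(y)^2\big)-(y-t)z^2<0 .$$
So $\eta$ is strictly decreasing on $[0,T]$, and $r$ is increasing. For $t>y$, the bound $z\ge2-\sqrt3$ gives $z\ge(1-z)^2/2=\alpha+\eta$. The bracket in (5) is again at least one.

This proves (ii) and the first claim of (i). If $y\le\hat x$, then $\eta(\hat x)=0$, so $x_0=\hat x$. The last claim of (i) follows from $g_y>f$ on $[0,T)$.

By (2), $H_y$ is positive before $x_1$ and negative after $x_0$. On $[x_1,x_0)$ it has the sign of $1-(t\wedge y)R(t)$. If $y>0$ and $x_0>0$, then $(t\wedge y)R(t)$ increases strictly from $0$ to $\infty$. This gives the stated signs and values of $BR$. The strict signs on both sides of $BR(y)$ and the joint continuity of $H$ give continuity of $BR$.

Finally, for $t\ge x_1$, $H_y(t)\le0$ means $\eta\le(t\wedge y)e^{(t\wedge y)-t}\alpha$. The left side is nonincreasing in $y$ and the right side is nondecreasing. So $BR$ is nonincreasing. □

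The next lemma limits the number of starts that can precede a breakthrough.

**Lemma A.3.** *Consider an equilibrium with stopping time at most $y$. For every Borel $w\ge0$ that vanishes outside $[x_1,x_0(y))$,*
$$E[w(\tau);\tau<\theta]\le E[w(\tau)r(\tau)e^{\theta-\tau};\theta\le\tau].$$

*Proof.* Definition 1(ii) gives $E[\mu(\tau)h(\tau,\theta)]\le0$ for every bounded $\mu\ge0$. Condition on $\omega$ and on $\theta>\tau_0$. The hazard rate of $\theta$ is at most $\mathbf 1\{t\le y\}$, and $h(\tau_0,\cdot)$ is nondecreasing on $[\tau_0,\infty]$. So the conditional mean of $h$ is at least $\eta(\tau_0)$. Hence
$$E[\mu(\tau)\eta(\tau);\tau<\theta]\le E[\mu(\tau)\alpha(\tau)e^{\theta-\tau};\theta\le\tau].$$
Take $\mu=(w/\eta)\wedge n$ on $[x_1,x_0)$ and $\mu=0$ elsewhere, and let $n\to\infty$. □

**Lemma A.4.** *Let $y\ge y^F$ and $x_0>0$. On $(x_1,x_0)$ we have $K'<1$ for $t>y$ and $K'<1+K$ for $t<y$. Hence $K$ is bounded, and $J_t$ is strictly increasing on $[t\vee x_1,\hat x]$.*

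*Proof.* For $y\le t<x_0$ we have $x_0=\hat x$, $\eta=1-\delta-z$ and
$$D=\hat x-t=\ln(1+\eta/z)\le\eta/z. \tag{6}$$
For $t>y$, also $r'=z(z+r)/\eta$. So $K'=r'D-r\le z<1$.

For $t<y$, we have $D'=\nu D-1$ and $\nu\eta=\eta+\alpha$. Put
$$m=1-\delta-\frac{\delta}{1+r},\qquad\Delta=\eta-mD .$$
By (5), $r'+r^2=(1+r)m/\eta$. Therefore
$$K'-K-1=(r'+r^2)D-(1+r)=-(1+r)\Delta/\eta ,$$
and it suffices to show $\Delta>0$.

Since $g_y\le1-z<2f$, we have $\eta+\alpha=g_y-f<f\le\delta$. Thus
$$1-g_y-m=\frac{\eta(\delta-\eta-\alpha)}{\eta+\alpha}>0 .$$
Also $m'\ge0$ by Lemma A.2(ii). Using (4),
$$\Delta'-\nu\Delta=-m'D-(1-g_y-m)<0 .$$
So $\Delta(t)\exp(-\int_{x_1}^t\nu)$ is strictly decreasing up to $y\wedge x_0$.

Its limit there is nonnegative. If $x_0\le y$, both $\eta$ and $D$ tend to zero. If $y<x_0$, then at $y$ we have $mD\le(1-g_y)D=zD\le\eta$ by (6). Hence $\Delta>0$.

It follows that $J_t'(u)=1-e^{t-u}(K'-K)>0$ before $x_0$. At $x_0$, $J_t$ can only jump upward, and afterwards $J_t(u)=u$. □

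The last lemma combines delays with false alarms. On the interval $[u_0,\hat x)$ used in it, $r$, $D$ and $K$ do not depend on $y\le u_0$. Moreover, $e^{-u}r(u)$ is strictly increasing there by Lemma A.2(ii).

**Lemma A.5.** *Let $y^F\le y<\hat y<\hat x$ and $x_1\vee y\le u_0<\hat x$. Put $\zeta(t)=\xi(t)\vee u_0$, and suppose*
$$\int_0^ye^{-\zeta(t)}r(\zeta(t))\,dt<e^{-y}. \tag{7}$$
*Then some policy with a single public alarm has an equilibrium with the $y$-stop strategy and*
$$E\tau=e^{-y}\hat x+\int_0^ye^{-t}J_t(\zeta(t))\,dt. \tag{8}$$

*Proof.* Draw $S$ so that
$$\Pr(S\in A)=e^y\int_0^y\mathbf 1\{\zeta(t)\in A\}\,e^{-\zeta(t)}r(\zeta(t))\,dt\qquad\text{for }A\subset[u_0,\hat x).$$
Put the remaining mass, which is positive by (7), at $\hat x$. Sound the alarm at $\zeta(\theta)$ if $\theta\le y$, and at $(\theta\vee x_1)\wedge S$ otherwise. This does not anticipate $\theta$, because $u_0\ge y$. The leader starts at the alarm and attributes an unexpected alarm to a breakthrough.

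The chaser's winning probability is $B(t,u_0)\vee\varphi$ for $t\le y$, and $B(t,x_1)<\varphi$ for $t>y$. So Lemma A.1(i) applies.

For $A\subset[u_0,\hat x)$,
$$E[h(\tau,\theta);\tau\in A]=\int_0^y\mathbf 1\{\zeta\in A\}\,e^{-\zeta}\big(r(\zeta)\eta(\zeta)-\alpha(\zeta)\big)dt=0 .$$
An alarm at $\hat x$ gives $\eta(\hat x)=0$. So Definition 1(ii) holds. For $u\in[u_0,\hat x)$,
$$\frac{E[h(u,\theta);\tau>u]}{\eta(u)}=e^{-y}\Pr(S=\hat x)+\int_0^y\mathbf 1\{\zeta>u\}\big(e^{-\zeta}r(\zeta)-e^{-u}r(u)\big)dt>0 .$$
Condition (7) also gives $yR(u_0)<1$, so $H_y>0$ before $u_0$. Hence Definition 1(iii) holds. Summing the alarm times and using $D(u)=\hat x-u$ gives (8). □

### A.1 Proof of Proposition 1

**Part (i):** A leader who learns of a breakthrough at $t$ starts by $t\vee x_1$. Hence $B(t,\tau(\omega,t))=B(t,x_1)$, and Lemma A.1(i) makes the $y^F$-stop strategy the unique best response. Before any announcement his test statistic is $\eta(t)$, so without news he starts exactly at $x_0^F$.

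**Part (ii):** Without messages, $\tau$ is a constant $x\ge x_1$. The chaser's unique best response is the $Y(x)$-stop strategy, and the leader's rule then requires $x=BR(Y(x))$. The map $Y\circ BR$ sends $[y^F,T]$ into itself and is continuous and nonincreasing. It has exactly one fixed point. □

### A.2 Proof of Proposition 2

**Part (i):** The bounds on $y$ follow from Lemma A.1(ii) and $x^{\max}\le\hat x$.

Suppose $x:=x^{\max}<x^N$. The stopping time is then at most $Y(x)\le y^N$. Apply Lemma A.3 with $y=y^N$ and $w(t)=e^{t\wedge y}\mathbf 1\{x_1\le t\le x\}$. Since $\Pr(\theta=\infty\mid\omega)>0$, we have $\tau_0\le x$ almost surely. With $s=\tau_0\wedge y$, the lemma gives
$$E[e^sp(s)]\le R(x)\,E\int_0^sb_te^tp(t)\,dt\le(x\wedge y)R(x)\,E[e^sp(s)],$$
because $R$ and $e^tp(t)$ are nondecreasing. So $(x\wedge y)R(x)\ge1$. This means $H_y(x)\le0$, which contradicts $x<BR(y^N)$.

**Part (ii):** Let $x=\xi(y)$. By (3), $x_1\vee y<x\le\hat x$, so $x_0(y)=\hat x$. Since $y>y^N$, we have $x>x^N\ge BR(y)$. With the conventions $1/R(\hat x)=0$ and $1/0=\infty$, Lemma A.2(iii) gives
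$$t_0:=y-1/R(x)\in[0,y].$$
Choose $\pi=B(t_0,x)\ge\varphi$, and let $\tau=\xi_\pi(\theta)\wedge x$.

*Step 1: The chaser.* Her winning probability after a breakthrough at $t$ is $\big(B(t,x_1)\vee\pi\big)\wedge B(t,x)$. It is nonincreasing, at least $\varphi$ before $y$, and below $\varphi$ after $y$. So the $y$-stop strategy is optimal.

*Step 2: The leader starts at $\tau$.* An announcement at $u\ge x_1$ reveals $h\le0$. Up to a null set, silence until $x$ means $\theta>t_0$, and
$$E[h(x,\theta);\theta>t_0]=e^{-y}\eta(x)-(y-t_0)e^{-x}\alpha(x)=0 .$$

*Step 3: He does not start earlier.* Fix $u\in[x_1,x)$. A breakthrough at $t\le u\wedge y$ is still unannounced at $u$ only if $B(t,u)<\pi$, that is,
$$e^t\cosh(T-u)>e^{t_0}\cosh(T-x).$$
Since $\ln\cosh$ has slope below one, the set of such $t$ has measure
$$n<(u\wedge y)-t_0+x-u=\frac1{R(x)}+x-(u\vee y)\le\frac1{R(u\vee y)}\le\frac1{R(u)} .$$
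The last two inequalities are Lemma A.2(ii). Therefore
$$E[h(u,\theta);\tau>u]=e^{-(u\wedge y)}\eta(u)\big(1-nR(u)\big)>0 .$$

This is an equilibrium with $x^{\max}=\xi(y)$. By part (i), every equilibrium has $x^{\max}\ge x^N$, and one with $y>y^N$ has $x^{\max}\ge\xi(y)$. As $\xi$ is strictly increasing on $(y^F,\hat y]$, the frontier is as stated.

**Part (iii):** The inequality $\hat y>y^F$ holds if and only if $\hat y>0$ and $B(\hat y,x_1)<B(\hat y,\hat x)$, that is, $0<\hat y<\hat x$. This is equivalent to $B(\hat x,\hat x)<\varphi<B(0,\hat x)$, and $B(\hat x,\hat x)=\delta-\delta^2/2$. Solving $B(\hat y,\hat x)=\varphi$ gives the formula.

If $y^N=0$, then $y^N<\hat y$. Otherwise $x^N<\hat x$ by Lemma A.2(iii). So $B(\hat y,x^N)<\varphi$, and again $y^N<\hat y$.

For $y=\hat y$, the construction in part (ii) has $x=\hat x$, $t_0=\hat y$ and $\pi=\varphi$. If $\mathcal E<y^F$, both contests give $\theta=\mathcal E$ and $\tau=\theta\vee x_1$. If $\mathcal E>y^F$, the public contest gives $\theta=\infty$ and $\tau=\hat x$, the latest possible values. □

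### A.3 Proof of Proposition 3

**Part (i):** If $x_0=0$, then $X(y)=0$ and there is nothing to prove. Otherwise Lemma A.3 with $w=D$ gives
$$E\tau\ge E[J_\theta(\tau);\theta\le\tau]+E[\tau+D(\tau);\tau<\theta]. \tag{9}$$
By Lemma A.4,
$$J_\theta(\tau)\ge J_\theta(\theta\vee x_1)\quad\text{on }\{\theta\le\tau\},\text{ strictly if }\tau>\theta\vee x_1. \tag{10}$$
Conditioning on $\omega$, we obtain $E\tau\ge EF(\tau_0)$, where
$$F(s)=\int_0^sb_tp(t)J_t(t\vee x_1)\,dt+p(s)\big(s+D(s)\big).$$
If $x_1>0$, then $K(x_1)=0$. So in all cases $F(x_1)=x_1+p(x_1)D(x_1)\ge X(y)$. The function $F$ is continuous. Almost everywhere on $(x_1,x_0)$,
$$F'=pD\,\big(\nu-b(1+r)\big)\ge0,$$
and $F'=p$ after $x_0$. Hence $F(\tau_0)\ge X(y)$.

**Part (ii):** Let the leader start at the alarm and attribute unexpected alarms to a breakthrough. Then $B(t,\tau(\omega,t))=B(t,x_1)$, so the $y^F$-stop strategy is optimal.

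An alarm at $x_1>0$ reveals a breakthrough. An alarm at $t\in(x_1,y^F\wedge x_0^F)$ is true or false with odds $1:r$, so the test statistic is proportional to $-\alpha+r\eta=0$. At $x_0^F$ it equals $\eta(x_0^F)\le0$. Silence at $t\in[x_1,x_0^F)$ reveals $\theta>t$ and gives $\eta(t)>0$. So this is an equilibrium.

For $u\in[x_1,x_0^F)$ we have $\Pr(\tau>u)=e^{-(x_1\wedge y^F)}\exp(-\int_{x_1}^u\nu)$. Integrating gives $E\tau=X(y^F)$.

**Part (iii):** By Proposition 2, every equilibrium has $y=y^F=\hat y$. Apply parts (i) and (ii). □

### A.4 Proof of Proposition 4

Here $y^F<\hat y\le x_1$. On $[x_1,\hat x)$ we have $\eta=1-\delta-z$ and $D(u)=\hat x-u$. In this proof we extend $K$ to $\hat x$ by continuity. This only lowers $J_t(\hat x)$, so (9) remains valid with $y=\hat y$. Put $k=\delta/(1-\delta)$, $j(t)=J_t(\xi(t))$ for $t\le\hat y$, $j(\infty)=\hat x$, and
$$G(y)=\int_{y^F}^ye^{-t}\big(\hat x-j(t)\big)dt .$$

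*Step 1: $J_t(u)$ is an increasing convex function of $-\cosh(T-u)$.* Write $J_t=u-e^{t-T}Q$ with $Q=K/z$. Let $\sigma=\hat x-u$ and $\psi(\sigma)=\sigma/(e^\sigma-1)$. Substituting $z=(1-\delta)e^{-\sigma}$ gives
$$2Q=\big(1-(1-k^2)e^{2\sigma}\big)\psi=k^2\psi-(1-k^2)\sigma(e^\sigma+1).$$
The function $M=1/\psi=\int_0^1e^{\sigma s}ds$ satisfies $M\ge1$ and $0\le M'\le M$. By Cauchy–Schwarz, $M'^2\le MM''$. So $\psi''-\psi'\le M'^2/M^3+M'/M^2\le2$. Hence
$$Q_{uu}+Q_u=\tfrac12\big[k^2(\psi''-\psi')-(1-k^2)(e^\sigma-1)\big]\le1,$$
and $J_t''+J_t'\ge0$. Since $J_t'>0$, it follows that $J_t''+J_t'\coth(T-u)\ge0$. Thus $J_t'/\sinh(T-u)$ is nondecreasing, as required.

*Step 2: $j$ is nondecreasing.* It equals $x_1$ before $y^F$ and is continuous on $[0,\hat y]$. After $y^F$, (3) gives $\xi'=\coth(T-\xi)\ge1$. Since $K'<1$,
$$j'=\xi'\big(1-e^{t-\xi}K'(\xi)\big)+e^{t-\xi}K(\xi)(\xi'-1)\ge0 .$$
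Also $j\le\hat x$. In particular, $G$ is concave.

*Step 3: The bound.* In any equilibrium, either $\theta\le\hat y\le\tau$ or $\theta=\infty$. Lemma A.1(ii) gives
$$E[\cosh(T-\tau)\mid\theta]\le\cosh(T-\xi(\theta))\qquad\text{on }\{y^F<\theta\le\hat y\}.$$
By Step 1 and Jensen's inequality, $E[J_\theta(\tau)\mid\theta]\ge j(\theta)$ there. For $\theta<y^F$ the same inequality follows from (10). Now (9), Step 2 and $\theta\ge\mathcal E$ give
$$E\tau\ge Ej(\theta)\ge e^{-\hat y}\hat x+\int_0^{\hat y}e^{-t}j(t)\,dt=\bar x^F-G(\hat y).$$

*Step 4: The policy.* Take $y^*=\hat y-\varepsilon(\hat y-y^F)$ and $u_0=x_1$ in Lemma A.5. For $t\in(y^F,\hat y)$ and $u=\xi(t)$, (3) and (6) give
$$\hat y-t=\int_u^{\hat x}\tanh(T-s)\,ds\le k(\hat x-u)\le\frac{k\,\eta(u)}{z(u)},$$
because $\tanh(T-x_1)=k$. Also $\alpha/z^2=\frac12\big(1-(1-2\delta)/z^2\big)\le k^2/2$, since $z\le1-\delta$. Therefore
$$e^{T-u}r(u)=\frac{\alpha}{z\eta}\le\frac{k^3}{2(\hat y-t)} .$$
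Dates before $y^F$ contribute nothing to (7), because $r(x_1)=0$. So
$$\int_0^{y^*}e^{-\xi}r(\xi)\,dt\le e^{-T}\,\frac{k^3}{2}\ln\frac1\varepsilon=\frac{e^{-T}}{\sqrt{1-2\delta}}=e^{-x_1}<e^{-y^*}.$$
Lemma A.5 applies. By (8) and concavity, $\bar x^F-E\tau^*=G(y^*)\ge(1-\varepsilon)G(\hat y)$. With Step 3 and $y\le\hat y$, this proves both inequalities.

Finally, $k^3\sqrt{1-2\delta}=k^3\sqrt{(1-k)/(1+k)}$ is largest at $k=(\sqrt{37}-1)/6$, where it is below $0.18$. So $\varepsilon<e^{-11}<2\times10^{-5}$. □

### A.5 Proof of Proposition 5

If $y^N=0$, then $x^N=\hat x$ and $y^N=Y(\hat x)=\hat y>0$, a contradiction. So $y^N>0$.

*Case 1: $y^N=y^F$.* By Lemma A.2(iii), $x^N>x_1$. The equality $B(y^F,x^N)=\varphi=B(y^F,x_1)$ then forces $y^F\ge x^N>x_1$. The false-alarm policy therefore sounds some alarms strictly before the public starting time, and none after it. So $X(y^F)<\bar x^F$. In the hidden equilibrium, (10) is strict with positive probability, so $X(y^F)<x^N$.

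*Case 2: $y^N>y^F$.* By Proposition 2(iii) and its proof, $y^N<\hat y<\hat x$. The $\varphi$-delay policy attains $\hat y$ with $E\tau<\bar x^F$, because $\xi<\hat x$ on $(y^F,\hat y)$. This suffices if $\bar x^F\le x^N$.

Suppose instead that $x^N<\bar x^F$. We have $x^N=\xi(y^N)>x_1\vee y^N$ and $y^NR(x^N)=1$. At $(y,u_0)=(y^N,x^N)$, the two sides of (7) are therefore equal, and the right side of (8) equals $x^N$.

Now choose $u_0\in(x_1\vee y^N,x^N)$. This strictly lowers $\zeta(t)$ for every $t<y^N$. Since $e^{-u}r(u)$ and $J_t(u)$ are strictly increasing, (7) holds and (8) falls below $x^N$. By continuity, both remain true for some $y\in(y^N,u_0\wedge\hat y)$. Lemma A.5 supplies the policy. □

### A.6 Proof of Proposition 6

All constants below are independent of $T$.

*Case 1: $\delta<1/2$.* For large $T$, the differences $T-x_1$, $T-\hat x$ and $T-y^F$ are constant. Hence
$$\bar x^F-x_1\le(\hat x-x_1)e^{-(x_1\wedge y^F)}=O(e^{-T}).$$
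In the hidden contest, $(x^N\wedge y^N)R(x^N)=1$ gives $\eta(x^N)\le T\alpha(x^N)$. On $[x_1,\hat x]$ we have $\eta+\alpha\ge g_T-f\ge c_0$ for a constant $c_0>0$, since $g_T-f$ is a positive continuous function of $T-t$. Also $\alpha(t)\le t-x_1$, because $\alpha(x_1)=0$ and $\alpha'\le1$. So $x^N-x_1\ge c_0/(T+1)$, and $\bar x^F<x^N$ for large $T$.

*Case 2: $1/2\le\delta<3/4$.* Here $x_1=0$ and $\varphi\le2\sqrt3-3$. For large $T$, the difference $T-y^F$ is a constant no larger than $\ln(2+\sqrt3)$. By (1), $g_{y^F}$ depends only on $T-t$ and tends to $3/4>\delta$ as $T-t\to\infty$. So $T-x_0^F$ is also eventually constant. Moreover, $x_0^F-y^F\le\ln(2+\sqrt3)-\ln2<1$. Hence, for a constant $C>0$,
$$\bar x^F=\int_0^{x_0^F}e^{-(t\wedge y^F)}dt=1-e^{-(x_0^F\wedge y^F)}\big(1-(x_0^F-y^F)^+\big)=1-Ce^{-T}.$$
Since $y^N\ge y^F$, (1) and (2) give, uniformly for bounded $t$,
$$e^tH_{y^N}(t)=\tfrac34-\delta-t\big(\delta-\tfrac12\big)+O(Te^{-2T}). \tag{11}$$
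At $t=\bar x^F$ the right side is
$$\tfrac54-2\delta+C\big(\delta-\tfrac12\big)e^{-T}+O(Te^{-2T}).$$
For large $T$ this is positive if $\delta\le5/8$ and negative otherwise. By Lemma A.2(iii), its sign is that of $x^N-\bar x^F$. This proves (i).

For (ii), the limit of $\bar x^F$ was found above, and that of $x^N$ follows from (11). By (1), $\nu(t)\to1/(3-4\delta)$ uniformly for bounded $t$. The integrand defining $X(y^F)=D(0)$ is at most $e^{-(u\wedge y^F)}\le e^{1-u}$. Dominated convergence gives $X(y^F)\to3-4\delta$. □
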